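# Undecidability and Noncomputable Rates in the Nonsmooth Approximate Maximum Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The nonsmooth approximate maximum principle of Mordukhovich and Shvartsman assumes that the discrete optimal controls are proper, and it gives no rate of convergence. We show that neither feature can be removed effectively, even without endpoint constraints. For one linear time-invariant system with binary controls and a variable convex piecewise linear cost, it is undecidable whether the principle holds. For one problem that is linear in the state, has polynomial inputs, and satisfies all the hypotheses, the error has no computable rate. In a nonlinear polynomial example, taking subgradients at the limiting endpoint turns an error of at most one step size into an error that eventually exceeds every computable rate.

**Keywords.** Euler discretization, approximate maximum principle, convex cost, Hilbert's tenth problem.

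## I. Introduction

We study the free-endpoint problem

$$
(P)\quad\begin{cases}\text{minimize } \varphi(x(1))\ \text{ subject to}\\ \dot x=f(t,x,u),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U\ \text{ a.e. on }[0,1],\end{cases}
$$

where $\varphi:\mathbb R^n\to\mathbb R$ is convex, $U$ is compact, and $f$ is smooth. For $N\in\mathbb N=\{1,2,\dots\}$ put $h=1/N$ and $t_k=kh$. The Euler approximations of $(P)$ are

$$
(P_N)\quad\begin{cases}\text{minimize } \varphi(x_N(1))\ \text{ subject to}\\ x_N(t_{k+1})=x_N(t_k)+hf(t_k,x_N(t_k),u_k),\\ x_N(0)=x_0,\quad u_k\in U,\quad k=0,\dots,N-1.\end{cases}
$$

Our aim is to determine how much the data of $(P)$ can reveal about the maximum condition in $(P_N)$.

Let $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$, and let $(\bar x_N,\bar u_N)$ solve $(P_N)$. We write $\bar u_k$ for its control values. A vector $g\in\mathbb R^n$ determines an adjoint trajectory by

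$$
p_N(t_k)=p_N(t_{k+1})+hH_x(t_k,\bar x_N(t_k),p_N(t_{k+1}),\bar u_k),\qquad p_N(1)=-g.
$$

With $H_k(u)=H(t_k,\bar x_N(t_k),p_N(t_{k+1}),u)$, the error in the maximum condition is

$$
r_N(g)=\max_{0\le k<N}\ \max_{u\in U}\,[H_k(u)-H_k(\bar u_k)].
$$

When $\bar x_N(1)\to\tilde x$, define

$$
\varepsilon_N=\min_{g\in\partial\varphi(\tilde x)}r_N(g).
$$

We also use the smaller quantity $\varepsilon_N^*$, the infimum of $r_N(g)$ over all subgradients of $\varphi$ at all points.

Roughly speaking, $\{\bar u_N\}$ is *proper* if, at each mesh point, the control is asymptotically constant over any fixed number of steps on at least one side. The definition is condition (e) of [1]. Controls that converge uniformly to a constant are proper, while controls with isolated unit pulses are not. The free-endpoint case of the Approximate Maximum Principle (AMP) of Mordukhovich and Shvartsman reads as follows.

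**Theorem 1 ([1], Theorem 2; see also [2]).** *If $\bar x_N(1)\to\tilde x$ and $\{\bar u_N\}$ is proper, then $\varepsilon_N\to0$.*

For smooth costs and free endpoints, the AMP holds without properness, with the gradient taken at $\bar x_N(1)$ [3], [4]. For convex costs, [4] shows that subgradients at $\bar x_N(1)$ may fail, which is why $\tilde x$ appears in Theorem 1.

The counterexamples in [4] show that individual hypotheses cannot simply be dropped. They leave room for two improvements. Properness, which concerns unknown solutions, might be replaced by a verifiable criterion on the data. Also, for polynomial data one might expect a bound such as $\varepsilon_N=O(h^\beta)$ with some $\beta>0$. We show that both improvements are impossible.

Call $\varphi$ *polyhedral* if it is the maximum of finitely many linear forms with rational coefficients. All matrices, initial states, and polynomials defining our problems are rational. Let $\mathcal W_e$, $e\in\mathbb N$, be a standard numbering of the recursively enumerable subsets of $\mathbb N^3$. The set $\mathcal K=\{e:\mathcal W_e\ne\emptyset\}$ is recursively enumerable and undecidable [5].

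**Theorem 2 (Undecidability).** *There are a system $\dot x=Ax+Bu$, $x(0)=x_0$, with $A$ nilpotent and $U=\{0,1\}^m$, and a computable sequence of polyhedral costs $\varphi_e$, with the following properties.*

*(i) In $(P)$ the zero control has cost $0$, and every control has cost at least $\frac1m\int_0^1\|u(t)\|_1\,dt$. For every choice of discrete optimal controls, $\bar x_N(1)$ converges to the endpoint of the zero control.*

*(ii) If $e\notin\mathcal K$, then for every $N$ the zero control is the only solution of $(P_N)$, and $\varepsilon_N=0$.*

*(iii) If $e\in\mathcal K$, then for all large $N$ every solution of $(P_N)$ has $\varepsilon_N^*\ge 1/(3m)$. No sequence of optimal controls is proper.*

Thus no algorithm decides whether the AMP holds, wherever the subgradients are evaluated in the failing case, and none decides properness. Moreover, the complement of $\mathcal K$ is not recursively enumerable. Hence any sufficient condition for the AMP with finite, mechanically checkable certificates misses infinitely many indices in (ii), although the exact maximum principle holds for them.

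The next theorem shows that any computable pattern of errors occurs, up to repetitions and a constant factor.

**Theorem 3 (Prescribed errors).** *Given a program for a sequence of integers $j_i\ge2$, one can effectively construct a problem $(P)$ and a computable sequence $N_1<N_2<\cdots$ with the following properties.*

*(i) $f=Ax+b(t,u)$ with $A$ nilpotent and $b$ polynomial, $U$ is the product of $\{0,1\}$ and a unit cube, and $\varphi$ is polyhedral. The zero control is the only solution of $(P)$.*

*(ii) For $N\ge N_1$ the solution of $(P_N)$ is unique, and $\bar x_N(1)$ converges.*

*(iii) For $N_i\le N<N_{i+1}$,*

$$
\max_k\|\bar u_k\|_\infty\le\frac1{j_i},\qquad \frac1{5j_i}\le\varepsilon_N^*=\varepsilon_N\le\frac1{2j_i}. \tag{1}
$$

A *computable rate* is a computable nonincreasing sequence of positive rationals $\gamma_N\to0$.

**Corollary.** *(a) There is a problem of the type in Theorem 3 whose discrete optimal controls converge uniformly to zero, so that Theorem 1 applies, but $\limsup_N\varepsilon_N^*/\gamma_N=\infty$ for every computable rate.*

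*(b) Consider all problems with $f=Ax+b(t,u)$ polynomial, $\varphi$ polyhedral, and $U$ a product of copies of $\{0,1\}$ and $[0,1]$. The set of those in which $\varepsilon_N^*\to0$ for every choice of optimal controls is $\Pi^0_3$-complete.*

Part (b) says that the three quantifiers in "for every tolerance there is $N_0$ such that for every $N\ge N_0$" cannot be reduced by any reformulation.

Our last theorem concerns the distinctive feature of Theorem 1, the use of $\tilde x$.

**Theorem 4 (The price of the limit point).** *There is a problem with polynomial dynamics, $U$ a unit cube, and a convex piecewise quadratic cost, with the following properties. The discrete optimal controls are unique for large $N$ and converge uniformly to a constant. The endpoints converge to a noncomputable point $\tilde x$. For large $N$,*

$$
r_N(g)\le h\qquad\text{for all }g\in\partial\varphi(\bar x_N(1)),
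$$

*whereas $\varepsilon_N/\gamma_N\to\infty$ for every computable rate.*

Like Theorem 1, these results concern exact minimizers. The examples have large dimension and rely on very small cost differences, and in Theorem 4 the continuous-time cost is the same for all controls. We make no claim about generic or low-dimensional problems.

Hilbert's tenth problem has been used to prove undecidability in integer programming [6] and digitized quantum control [7]. Undecidability is also known for reachability in discrete-time linear systems with nonconvex control sets [8] and for stability of linear predictive control [9]. The device of storing an integer as the time of a single input appears in [8]. The noncomputable limit in Theorem 4 is a version of Specker's construction [10]. What distinguishes Theorems 2 and 3 is that the horizon is fixed and the solution of $(P)$ is evident. The difficulty arises entirely from refining the mesh.

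We use the Davis–Putnam–Robinson–Matiyasevich theorem [11] in this form: *there is an integer polynomial $\mathcal U(e,z)$, $z=(z_1,\dots,z_d)$, such that for every $e$*

$$
\mathcal W_e=\{(z_1,z_2,z_3):z\in\mathbb N^d,\ \mathcal U(e,z)=0\}. \tag{2}
$$

Throughout, $D=\max\{3,\deg\mathcal U\}$.

## II. Proof of Theorem 2

We begin with two observations. Suppose $f=Ax+b(t,u)$. Replacing the single value $\bar u_k$ by $u$ shifts the endpoint by

$$
\Delta=h(I+hA)^{N-1-k}[b(t_k,u)-b(t_k,\bar u_k)].
$$

Since $p_N(t_{k+1})=-(I+hA^{\mathsf T})^{N-1-k}g$, we get

$$
H_k(u)-H_k(\bar u_k)=-\langle g,\Delta\rangle/h. \tag{3}
$$

Next, if $\varphi$ is polyhedral, all its subgradients lie in

$$
\partial\varphi(0)=\{g:\langle g,\cdot\rangle\le\varphi\}. \tag{4}
$$

If all the defining forms vanish at $\tilde x$, then $\partial\varphi(\tilde x)=\partial\varphi(0)$.

**Quadratic equations.** We apply the classical reduction of degree. Write $\mathcal U(e,z)=\sum_{|\alpha|\le D}c_\alpha(e)z^\alpha$. Introduce an unknown $y_\alpha$ for each multi-index with $|\alpha|\le D$, and take the quadratic forms

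$$
y_0y_{\alpha+\beta}-y_\alpha y_\beta\quad(|\alpha+\beta|\le D),\qquad y_0\sum_\alpha c_\alpha(e)y_\alpha .
$$

When $y_0=1$, the forms of the first group vanish exactly when $y_\alpha=z^\alpha$ for some $z$. Rename the unknowns $y_0,\dots,y_l$ and call the forms $Q_\nu$. Then $l$ does not depend on $e$, and

$$
e\in\mathcal K\iff \text{the }Q_\nu\text{ have a common zero }y\in\mathbb N^{l+1}\text{ with }y_0=1. \tag{5}
$$

**The system.** Let $\mathcal L$ be the set of linear forms

$$
y_i,\qquad y_0+y_i,\qquad y_0+y_i+y_j\qquad(0\le i,j\le l).
$$

For each $\ell\in\mathcal L$, a binary control $u^\ell$ drives a triple integrator from rest. Put

$$
S^\ell=\sum_ku_k^\ell,\qquad Z^\ell=\sum_k(k+1)u_k^\ell,\qquad T^\ell=\sum_k\binom{N-1-k}{2}u_k^\ell .
$$

The Euler endpoint of this integrator is $(hS^\ell,\ hS^\ell-h^2Z^\ell,\ h^3T^\ell)$. One more binary control $w$ drives a single integrator from rest, with endpoint $hW$, where $W=\sum_kw_k$. Thus $m=|\mathcal L|+1$.

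Finally, add an uncontrolled clock: $\dot\rho_0=0$ and $\dot\rho_j=\rho_{j-1}$ for $1\le j\le4$, starting at $(1,0,0,0,0)$. For $j=1,\dots,4$ its Euler endpoint coordinates are

$$
h^j\binom Nj=\frac1{j!}\prod_{i=1}^{j-1}(1-ih).
$$

These polynomials in $h$ have degrees $0,1,2,3$. So $h$ and $h^3$ are rational linear forms of the clock endpoint, with coefficients independent of $N$. Both forms vanish at the continuous-time clock endpoint, which corresponds to $h=0$.

**The cost.** Put

$$
Y_{ij}=T^{y_0+y_i+y_j}-T^{y_0+y_i}-T^{y_0+y_j}+T^{y_0}.
$$

Let $\widehat Q_\nu$ be $Q_\nu$ with each monomial $y_iy_j$ replaced by $Y_{ij}$. Define

$$
\begin{aligned}
G&=h\max\{S^{y_0}+2W-1,\,-2W\},\\
R&=h\sum_\ell|S^\ell-S^{y_0}|+h^2\sum_\ell|Z^\ell-\ell(Z^{y_0},\dots,Z^{y_l})|+h^3\sum_\nu|\widehat Q_\nu|,\\
\varphi_e&=G+R+\tfrac12h^3|Y_{00}-1|.
\end{aligned}
$$

Here $hS^\ell$, $h^2Z^\ell$, $h^3T^\ell$, $hW$, and the constants $h,h^3$ are read as the linear forms of the endpoint just described. This makes $\varphi_e$ a polyhedral function independent of $N$.

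**The discrete minimizers.** We have $G=0$ if $W=0$ and $S^{y_0}\le1$, and $G\ge h$ otherwise. Also, either $R=0$ or $R\ge h^3$. The zero control costs $h^3/2$, so every minimizer has $G=R=0$.

Take a nonzero control with $G=R=0$. Each $u^\ell$ then has exactly one pulse. Setting $y_i=Z^{y_i}\ge1$, this pulse occurs at $k+1=\ell(y)$. Therefore

$$
T^\ell=\tfrac12(N-\ell(y))(N-\ell(y)-1),
$$

and taking second differences gives $Y_{ij}=y_iy_j$. Hence $Q_\nu(y)=0$ for all $\nu$. The cost is $0$ if $y_0=1$ and at least $3h^3/2$ otherwise. Conversely, a zero as in (5) yields a control of cost $0$ whenever $N\ge3\max_iy_i$.

It follows that, for $e\notin\mathcal K$, the zero control is the only minimizer. For $e\in\mathcal K$ and large $N$, every minimizer has $w=0$, one pulse in each $u^\ell$, $R=0$, and $Y_{00}=1$.

**Verification of (i).** In continuous time the cost is at least

$$
\int u^{y_0}+2\int w+\sum_\ell\Big|\int u^\ell-\int u^{y_0}\Big|.
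$$

This dominates the integral of each control component, which gives the stated lower bound. All forms in $\varphi_e$ vanish at the endpoint $\tilde x$ of the zero control. Discrete minimizers have at most one pulse per component, so their endpoints tend to $\tilde x$.

**Verification of (ii).** The average $g$ of the two forms in $G$ belongs to $\partial\varphi_e(\tilde x)$. It satisfies $\langle g,x_N(1)\rangle=h(S^{y_0}-1)/2$, which the zero control minimizes. By (3), $r_N(g)=0$.

**Verification of (iii).** Let $\Delta_\ell$ be the endpoint shift caused by deleting the pulse of $u^\ell$. Let $\Delta_w$ be the shift caused by inserting one pulse in $w$. Put

$$
\Delta=\sum_\ell\Delta_\ell+\tfrac14\Delta_w .
$$

The clock components of $\Delta$ are zero. At $\Delta$, both forms in $G$ equal $-h/2$, all forms in $R$ vanish, and the last term of $\varphi_e$ equals $h^3/2$. For any subgradient $g$, (3) and (4) therefore give

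$$
-hm\,r_N(g)\le\langle g,\Delta\rangle\le\varphi_e(\Delta)=-\tfrac12(h-h^3).
$$

Thus $r_N(g)\ge(1-h^2)/(2m)\ge1/(3m)$ for $N\ge2$. The isolated unit pulses rule out properness. ∎

## III. Proofs of Theorems 3 and 4

These proofs need controls that are proper, and a discrete problem that runs through infinitely many instructions in order. We use pulses of height $h$ for the first purpose and the recursion theorem for the second.

**Lemma 1.** *For every rational polynomial $q(t,h,u)$ one can construct a system $\dot x=Ax+b(t,u)$, $x(0)=0$, with $A$ nilpotent and $b$ polynomial, whose first endpoint coordinate is*

$$
h\sum_kq(t_k,h,u_k)
$$

*for every Euler discretization, and $\int_0^1q(t,0,u(t))\,dt$ in continuous time.*

*Proof of Lemma 1.* The polynomial $\phi_j(t,h)=\frac1{j!}\prod_{i=1}^j(1-t-ih)$ has degree $j$ in $h$ and leading coefficient $(-1)^j$. Hence $q=\sum_{j=0}^J\phi_j(t,h)b_j(t,u)$ for some rational polynomials $b_j$.

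Take $\dot x^j=x^{j+1}+b_j(t,u)$ for $0\le j\le J$, with $x^{J+1}=0$. The input $b_j(t_k,u_k)$ enters the Euler endpoint of $x^0$ with weight

$$
h^{j+1}\binom{N-1-k}{j}=h\phi_j(t_k,h).
$$

In continuous time its weight is $(1-t)^j/j!=\phi_j(t,0)$. ∎

**Lemma 2.** *For $\mu\in[0,\infty)^N$ put*

$$
\delta(\mu)=\Big|\sum_k\mu_k-1\Big|+\Big|\sum_k\mu_k^2-1\Big|.
$$

*Some coordinate unit vector lies within $\ell_1$-distance $3\delta(\mu)$ of $\mu$.*

*Proof of Lemma 2.* Let $\sigma=\sum_k\mu_k$ and $\mu_*=\max_k\mu_k$, and take the unit vector at a maximal coordinate. If $\mu_*\ge1$, the distance is $\sigma-1\le\delta(\mu)$. If $\mu_*<1$, then

$$
\sum_k\mu_k^2\le\mu_*\sigma\le\mu_*+|\sigma-1|,
$$

so $1-\mu_*\le\delta(\mu)$. The distance is then $(\sigma-1)+2(1-\mu_*)\le3\delta(\mu)$. ∎

**Lemma 3.** *Given a program for a sequence $(a_i,c_i)\in\mathbb N^2$, one can compute an index $e$ and a program for a strictly increasing sequence of integers $M_i\ge Dc_i$ with the following property. If $M_i\le M<M_{i+1}$, then $\mathcal U(e,\cdot)$ has zeros in $\{1,\dots,M\}^d$, and those with the largest $z_1$ satisfy $(z_2,z_3)=(a_i,c_i)$.*

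*Proof of Lemma 3.* For an arbitrary index $e$, run the following enumeration, starting with $M_0=0$. At stage $i$, put $n_i=M_{i-1}+Dc_i$ and output $(n_i,a_i,c_i)$. Then search for the least $M_i$ such that $\mathcal U(e,\cdot)$ has a zero in $\{1,\dots,M_i\}^d$ beginning with this triple. If the search ends, go to the next stage.

The output set is $\mathcal W_{F(e)}$ for a total computable function $F$. Kleene's recursion theorem [5] provides, effectively from $F$, an index with $\mathcal W_e=\mathcal W_{F(e)}$. For this index, (2) shows that every search ends.

We have $M_{i-1}<n_i\le M_i$, so both sequences increase strictly. If $M_i\le M<M_{i+1}$, the triples represented by zeros in the box are exactly the first $i$ triples. Among them, the $i$-th has the largest first entry. ∎

**Lemma 4.** *Let $\omega_i=a_i/c_i\in(0,1]$ be given by a program for $(a_i,c_i)\in\mathbb N^2$. Fix one of the profiles $\pi=(1,0,\dots,0)$ or $\pi=(1,\dots,1)$ in $\mathbb R^N$. One can effectively construct*

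- *a system $\dot x=Ax+b(t,v,s)$, $x(0)=0$, with $A$ nilpotent, $b$ polynomial, $v\in[0,1]$, and $s$ in a unit cube,*
- *a rational matrix $C$,*
- *a computable strictly increasing sequence of integers $N_i\ge D^2c_i$,*

*such that $\Psi_N(v,s)=\|Cx_N(1)\|_1$ has the following properties.*

*(a) $\Psi_N\le h^3$ for all controls. In continuous time, $Cx(1)=0$ for all controls.*

*(b) For $N_i\le N<N_{i+1}$, $\Psi_N$ has a unique minimizer $(\bar v,\bar s)$. Each component of $\bar s$ equals $h$ at one step and vanishes at the others, and*

$$
\bar v=\tau_N\pi,\qquad \omega_i-Dh<\tau_N\le\omega_i. \tag{6}
$$

*Proof of Lemma 4.* Take $e$ and $M_i$ from Lemma 3 and put $N_i=DM_i$. For $N_i\le N<N_{i+1}$, the number $M=\lfloor N/D\rfloor$ lies in $[M_i,M_{i+1})$.

*Step 1: a problem with integer unknowns.* For $z\in\{1,\dots,M\}^{d+2}$ and $v\in[0,1]^N$, put $L=Dz_{d+1}$ and

$$
E_1=\mathcal U(e,z_1,\dots,z_d),\qquad E_2=Nz_2-z_3L-z_{d+2}+1 .
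$$

For the first profile put

$$
E_3=N\sum_kv_k-L,\qquad E_4=\sum_kkv_k.
$$

For the second put

$$
E_3=\sum_kv_k-L,\qquad E_4=N\sum_kv_k^2-L^2 .
$$

Since $L\le N$, the equations $E_3=E_4=0$ have exactly one admissible solution for each $z$, namely $v=hL\pi$. For the second profile this is the equality case of the Cauchy–Schwarz inequality.

Consider

$$
F_N(z,v)=\sum_{\nu=1}^4|E_\nu|+\Big|\sum_{j=1}^{d+2}h^j(N-z_j)\Big| .
$$

The last term is a base-$N$ fraction in $[0,1)$, and minimizing it maximizes $z$ lexicographically. The values of $E_1$ and $E_2$ are integers.

When $(z_2,z_3)=(a_i,c_i)$, the largest $z_{d+1}$ compatible with $E_2=0$ and $z_{d+2}\ge1$ is $\lfloor N\omega_i/D\rfloor$. This number lies in $[1,M]$, and the corresponding $z_{d+2}$ lies in $[1,Dc_i]\subset[1,M]$.

By Lemma 3, $E_1=E_2=0$ is therefore solvable in the box. So $\min F_N<1$, and the unique minimizer consists of the lexicographically largest solution $z$ together with $v=hL\pi$. It satisfies (6), with $\tau_N=Dh\lfloor N\omega_i/D\rfloor$.

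*Step 2: storing the integers in controls.* Introduce a control $s^\alpha\in[0,1]$ for each multi-index $\alpha$ of length $d+2$ with $1\le|\alpha|\le D$. Put

$$
\mu_k^\alpha=Ns_k^\alpha,\qquad Z_{\alpha,\nu}=\sum_k(k+1)^\nu\mu_k^\alpha\quad(1\le\nu\le D).
$$

By the polarization identity

$$
X_1\cdots X_\nu=\frac1{\nu!}\sum_{I\subset\{1,\dots,\nu\}}(-1)^{\nu-|I|}\Big(\sum_{j\in I}X_j\Big)^\nu,
$$

each nonconstant monomial in $z$ of degree at most $D$ is a rational combination of the powers $\langle\alpha,z\rangle^\nu$. Expand the monomials in $F_N$ in this way and replace $\langle\alpha,z\rangle^\nu$ by $Z_{\alpha,\nu}$. Call the result $\widehat F_N(\mu,v)$. With $\mathbf 1_j$ denoting the $j$-th unit multi-index, put

$$
\Lambda_N=\widehat F_N+\sum_\alpha\Big|Z_{\alpha,1}-\sum_j\alpha_jZ_{\mathbf 1_j,1}\Big|. \tag{7}
$$

Each expression inside an absolute value is affine in $\mu$. The coefficient of $\mu_k^\alpha$ is a fixed polynomial in $k,N,h$ that does not involve $v$. So we can compute positive integers $\Gamma,\kappa$ such that $\Lambda_N$ is $\Gamma N^\kappa$-Lipschitz in $\mu$ for the $\ell_1$-norm. Form the exact penalty function

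$$
\Theta_N=\Lambda_N+4\Gamma N^\kappa\sum_\alpha\delta(\mu^\alpha).
$$

It attains its minimum by compactness. If some $\delta(\mu^\alpha)$ is positive, replacing all the $\mu^\alpha$ by the unit vectors from Lemma 2 is admissible and strictly decreases $\Theta_N$. Thus every $\mu^\alpha$ is a unit vector at a minimizer.

For unit vectors, the last sum in (7) is an integer. It vanishes exactly when the pulse of each $\mu^\alpha$ occurs at $k+1=\langle\alpha,z\rangle$, where $z_j=Z_{\mathbf 1_j,1}$. Taking $\alpha=D\mathbf 1_j$ forces $z_j\le M$. Conversely, each $z\in\{1,\dots,M\}^{d+2}$ gives exactly one such configuration.

On these configurations $\Theta_N=F_N(z,v)$, and on all other configurations of unit vectors $\Theta_N\ge1$. By Step 1, $\Theta_N$ has a unique minimizer, and it has the form stated in (b).

*Step 3: realization by a system.* The function $\Theta_N$ is a sum of finitely many terms $|\sum_k\psi(k,N,h,v_k,s_k)|$, with fixed rational polynomials $\psi$. Terms independent of the controls fit this form because $\sum_kh=1$.

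Substitute $k=t_k/h$ and $N=1/h$. For a large integer $J$ and a small rational $\eta>0$, both independent of $N$, we obtain

$$
\eta h^J\Theta_N=\sum_\nu\Big|h\sum_kh^3q_\nu(t_k,h,v_k,s_k)\Big|,
$$

where the $q_\nu$ are polynomials whose coefficients have total absolute sum at most $1$. Apply Lemma 1 to each $h^3q_\nu$, take the direct sum of the systems, and let $C$ select their first coordinates.

Then $\Psi_N=\eta h^J\Theta_N$, which gives (b). Since all arguments of the $q_\nu$ lie in $[0,1]$, we have $\Psi_N\le h^3$. The continuous-time outputs vanish because $h^3q_\nu=0$ at $h=0$. ∎

**Proof of Theorem 3.** Apply Lemma 4 with $(a_i,c_i)=(1,j_i)$ and $\pi=(1,0,\dots,0)$. Add a binary control $w$, and put $V=\sum_kv_k$ and $W=\sum_kw_k$.

Use Lemma 1 with the polynomials $v+2w-h$, $-2w$, and $s^\alpha-h^2$ to add further states. We obtain a polyhedral cost with

$$
\varphi(x_N(1))=h\max\{V+2W-1,-2W\}+\sum_\alpha\Big|h\sum_ks_k^\alpha-h^2\Big|+\Psi_N(v,s). \tag{8}
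$$

In continuous time this cost equals $\int_0^1(v+2w+\sum_\alpha s^\alpha)\,dt$, which proves (i).

The first term of (8) is nonnegative, and it vanishes exactly when $W=0$ and $V\le1$. The first two terms vanish at $(\bar v,\bar s,w=0)$. So this control is the unique minimizer for $N\ge N_1$.

It is nonzero at a bounded number of steps. Hence $\bar x_N(1)$ tends to the continuous-time endpoint $\tilde x$ of the zero control, proving (ii). All forms in $\varphi$ vanish at $\tilde x$, so $\varepsilon_N^*=\varepsilon_N$.

Let $N_i\le N<N_{i+1}$, and write $j=j_i$ and $\tau=\tau_N$. From (6) and $N\ge D^2j$ we get

$$
\frac2{3j}\le\tau\le\frac1j,\qquad h\le\frac1{9j}.
$$

This gives the first inequality of (1).

For the upper bound on $\varepsilon_N$, take the subgradient with $\langle g,x_N(1)\rangle=h(V-1)/2$. A change at one step lowers $V$ by at most $\tau$. Thus (3) gives $r_N(g)=\tau/2\le1/(2j)$.

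For the lower bound, observe that every subgradient $g$ satisfies

$$
\langle g,x_N(1)\rangle=h[\lambda(V-1)+(4\lambda-2)W]+(\text{a function of }s)+\vartheta(v,s)
$$

for some $\lambda\in[0,1]$, where $|\vartheta|\le\Psi_N\le h^3$. Apply (3) to the insertion of one pulse in $w$, and separately to the replacement of $v_0$ by $0$. This gives

$$
r_N(g)\ge\max\{2-4\lambda,\lambda\tau\}-2h^2 .
$$

If $\lambda\le3/8$, the first entry is at least $1/2\ge\tau$. Otherwise the second is at least $3\tau/8$. Hence

$$
r_N(g)\ge\frac1{4j}-\frac2{81j^2}\ge\frac1{5j}.\qquad∎
$$

**Proof of the Corollary.** (a) Let $j_i-1$ be a computable enumeration of $\mathcal K$ without repetitions. Then $j_i\to\infty$, so by (1) the optimal controls tend uniformly to zero.

If the upper limit were finite for some computable rate, there would be an integer $c$ with $\varepsilon_N^*\le c\gamma_N$ for all $N\ge N_1$. By (1), $j_i\ge1/(5c\gamma_{N_i})$. This lower bound is computable, nondecreasing, and unbounded. We could then decide whether $e\in\mathcal K$ by enumerating until the bound exceeds $e+1$, a contradiction.

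(b) By (4), the property in question says:

> For every $a\in\mathbb N$ there is $N_0$ such that, for every $N\ge N_0$, each solution of $(P_N)$ admits $g\in\partial\varphi(0)$ with $r_N(g)\le1/a$.

For given $a$ and $N$, the last clause is a first-order sentence over the real field. It is decidable by Tarski's theorem [12]. So the set is $\Pi^0_3$.

For hardness, take a sentence $\forall a\,\exists b\,\forall c\ \mathcal R(a,b,c)$ over $\mathbb N$, with $\mathcal R$ decidable. Let $\beta(a,n)$ be the least $b\le n$ such that $\mathcal R(a,b,c)$ holds for all $c\le n$, or $n+1$ if there is none. It is nondecreasing in $n$, and it is bounded exactly when $\exists b\,\forall c\ \mathcal R(a,b,c)$.

At stage $n$, list $n+1$ and every $a+1$ such that $a\le n$ and $\beta(a,n+1)>\beta(a,n)$. The resulting sequence $j_i$ tends to infinity exactly when the sentence is true. By (1), this is equivalent to $\varepsilon_N^*\to0$ in the problem given by Theorem 3. ∎

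**Proof of Theorem 4.** Define

$$
\omega_i=\frac14+\frac12\sum 2^{-e-a},
$$

where the sum is over pairs $1\le e,a\le i$ such that the $e$-th Turing machine, on input $a$, halts within $i$ steps with output at most $i$. This computable sequence of rationals is nondecreasing, with a limit $\Omega\in[1/4,3/4]$. We claim that for every computable rate

$$
(\Omega-\omega_N)/\gamma_N\to\infty. \tag{9}
$$

The function $n(a)=\min\{N:\gamma_N\le4^{-a}\}$ is nondecreasing and unbounded, and some machine $e$ computes it. For large $N$, choose $a$ with $n(a-1)\le N<n(a)$. The pair $(e,a)$ contributes to $\Omega$ but not to $\omega_N$, while $\gamma_N\le4^{1-a}$. The ratio in (9) is therefore at least $2^{a-e-3}$, and $a\to\infty$ with $N$.

If $\Omega$ were computable, we could compute positive rational upper bounds for $\Omega-\omega_N$ tending to zero. Their running minima would contradict (9). So $\Omega$ is noncomputable.

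Apply Lemma 4 to $\omega_i$ with $\pi=(1,\dots,1)$, and denote the resulting state by $x'$. Add

$$
\dot\xi=v,\qquad\dot\zeta=-\xi v,\qquad \xi(0)=\zeta(0)=0.
$$

Also add the system from Lemma 1 for $q=-hv^2/2$, and call its first coordinate $\chi$. Set

$$
\varphi=\tfrac12\xi^2+\zeta+\chi+\|Cx'\|_1 .
$$

Summing the identity $\xi_{k+1}^2-\xi_k^2=2h\xi_kv_k+h^2v_k^2$ shows that the first three terms cancel at every Euler endpoint. The discrete cost is therefore $\Psi_N$.

For $N\ge N_1$, its unique minimizer has $\bar v\equiv\tau_N$ and $\bar\xi_N(1)=\tau_N$. By (6), $(\bar v,\bar s)\to(\Omega,0)$ uniformly. The endpoints consequently converge to a point $\tilde x$ with $\xi$-coordinate $\Omega$.

Let $g$ be a subgradient at a point with $\xi$-coordinate $\xi^*$, and write $\tau=\tau_N$. The adjoint equations give

$$
p_\zeta\equiv-1,\qquad p_\xi(t_{k+1})=-\xi^*+\tau(1-t_{k+1}).
$$

Since $\bar\xi_N(t_k)=\tau t_k$, the block $(\xi,\zeta)$ contributes $(\tau-\xi^*-h\tau)v$ to $H_k$. By (3), the block containing $\chi$ contributes $h(v^2-\tau^2)/2$ to the Hamiltonian difference. By (3) and Lemma 4(a), the block $x'$ contributes at most $2h^2$ in absolute value. Thus

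$$
\Big|H_k(v,s)-H_k(\bar v_k,\bar s_k)-(\tau-\xi^*)(v-\tau)-\frac h2(v-\tau)^2\Big|\le2h^2. \tag{10}
$$

For $g\in\partial\varphi(\bar x_N(1))$ we have $\xi^*=\tau$. Then (10) gives $r_N(g)\le h/2+2h^2\le h$ for large $N$.

For $g\in\partial\varphi(\tilde x)$ we have $\xi^*=\Omega$. Taking $v=0$ in (10) gives

$$
r_N(g)\ge\tau(\Omega-\tau)+\tfrac12h\tau^2-2h^2 .
$$

For large $N$ we have $\tau\ge1/5$ and $h\tau^2/2\ge2h^2$. Also, $N_i\le N<N_{i+1}$ implies $i\le N$, so $\tau\le\omega_i\le\omega_N$. Hence $\varepsilon_N\ge(\Omega-\omega_N)/5$ for large $N$, and (9) yields $\varepsilon_N/\gamma_N\to\infty$. ∎
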